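\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\diag{diag}
\newcommand{\Qr}{\mathbb{Q}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Tail Exponents for Uniformly Multiplicatively Ergodic
Finite State Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an irreducible finite state Markov chain and a real function $f$, let $K$
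bound the ratios between the entries of the right Perron-Frobenius eigenvector
of every tilted transition matrix. Moulos and Anantharam showed that $K$
controls the prefactor in the Chernoff bound and the error in the
multiplicative ergodic theorem. Their Hoeffding bound involves a second
constant. We prove that a second constant is necessary: for no $K>1$ is there a
sub-Gaussian tail bound depending only on $K$ and the range of $f$, even for
stationary chains with positive transition matrices. Nevertheless, $K$ alone
forces deviations of size $t$ in the empirical mean to have probability
exponentially small in $nt^p$, for some finite $p$, uniformly in the number of
states. We show that the optimal exponent lies between $2+c(\sqrt K-1)$ and
$2+C(\sqrt K-1)\sqrt{\log\log(16K)}$, for absolute constants $c,C>0$.
\end{abstract}

\section{Introduction}

Consider a Markov chain $(X_k)_{k\ge0}$ on a finite set $S$, with an
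irreducible transition matrix $P$ and stationary distribution $\pi$. Write
$\Pr_q$ for its law under the initial distribution $q$. For $f:S\to[a,b]$,
where $a<b$, put $S_n:=\sum_{k=1}^n f(X_k)$. The tilted matrix
$\tilde P_\theta(x,y):=P(x,y)e^{\theta f(y)}$ of~\cite{Miller61} has a
Perron-Frobenius eigenvalue $e^{\Lambda(\theta)}$ and a positive right
eigenvector $v_\theta$. This work studies how much concentration of $S_n$ is
implied by a bound on
\[
K_u=K_u(P,f):=\sup_{\theta\ge0,\;x,y\in S}\frac{v_\theta(x)}{v_\theta(y)},
\qquad K_l:=K_u(P,-f).
\]

These constants equal one when $P$ has identical rows. \cite{MA19} showed that
they are finite under conditions on the positivity pattern of $P$, which hold in
particular when $P$ is positive. They deduced a Chernoff bound, a uniform
multiplicative ergodic theorem, and a Hoeffding bound. Namely, for
$\mu\ge\pi(f)$ and with $\Lambda^*$ the convex conjugate of $\Lambda$,
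\begin{gather}
\Pr_q(S_n\ge n\mu)\le K_u e^{-n\Lambda^*(\mu)},\label{eq:chernoff}\\
\sup_{\theta\in\mathbb R}\Big|\frac1n\log\E_q e^{\theta S_n}-\Lambda(\theta)\Big|
\le\frac{\log\max\{K_u,K_l\}}{n},\label{eq:ergodic}\\
\Pr_q(S_n\ge n\mu)\le K_u e^{-n\frac{(\mu-\pi(f))^2}{2\sigma_u^2}},\quad
\sigma_u^2:=\sup_{\theta\ge0}\Lambda''(\theta)\le\frac{(b-a+2K_uL_u)^2}{4}.
\label{eq:hoeffding}
\end{gather}
Only the last of these uses
$L_u:=\sup_{\theta\ge0,x,y}|\frac{d}{d\theta}(v_\theta(x)/v_\theta(y))|$, whose
finiteness comes from a continuity argument. Since~\eqref{eq:ergodic} says that
the moment generating functions multiply almost as they do for independent
summands, it is natural to ask whether $L_u$ can be removed.

To make this quantitative, call $p\ge2$ \emph{admissible} for $K\ge1$ if there
are $A,B>0$, depending only on $K$ and $p$, such that
\[
\Pr_q(S_n\ge n\mu)\le A\exp\Big\{-Bn\Big(\frac{\mu-\pi(f)}{b-a}\Big)^p\Big\}
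\]
for all $S,P,f$ as above with $K_u\le K$, all $q$ and $n$, and all
$\mu\ge\pi(f)$. Let $p(K)$ be the infimum of the admissible exponents. Removing
$L_u$ would make $p=2$ admissible. On the other hand it is not evident that any
exponent is admissible, because~\eqref{eq:chernoff} and~\eqref{eq:ergodic}
display no lower bound on $\Lambda^*$.

\subsection{Lower Bound}

Extensions of the inequality of~\cite{Hoeffding63} to Markov chains usually pay
for dependence through the variance proxy and keep the exponent two. This is the
case for the spectral gap bounds of~\cite{Gillman93}, \cite{LP04}
and~\cite{FJS21}; see~\cite{Kachaiev26} for a recent short proof. It is also the
case for the bounds based on a Doeblin condition~\citep{GO02}, on mixing
times~\citep{CLLM12,Paulin15}, and on hitting times~\citep{Moulos20}. Our first
result shows that with $K_u$ as the measure of dependence, the exponent itself
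has to change.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K>1$ and
$p=2+c(\sqrt K-1)$. Then there is $c_K>0$ such that for every $n\ge4$ one can
find a finite set $S$, a positive stochastic matrix $P$ on $S$, and
$f:S\to\{-1,1\}$, with
\[
\max\{K_u,K_l\}\le K
\quad\text{and}\quad
\E_\pi|S_n-n\pi(f)|\ge c_K\,n^{1-1/p}.
\]
\end{theorem}

\begin{remark}
Take $K=1.01$. By~\eqref{eq:ergodic}, these chains have $\E_qe^{\theta S_m}$
within one percent of $e^{m\Lambda(\theta)}$ for every $q$, every $m$ and every
real $\theta$. Yet $S_n$ fluctuates by a power of $n$ more than $\sqrt n$. The
chain depends on $n$, as it must in view of~\eqref{eq:hoeffding}.
\end{remark}

\begin{remark}
Integrating~\eqref{eq:hoeffding} shows that for these chains $\sigma_u^2$, and
hence $L_u$, tends to infinity with $n$. Thus for no $K>1$ is either of them
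bounded in terms of $K$ and $b-a$.
\end{remark}

\subsection{Hoeffding Type Bound}

The multiplicative ergodic theorems of~\cite{BM00} and~\cite{KM03} concern a
fixed chain. The finite sample bounds of~\cite{WH17}, \cite{MA19}
and~\cite{Moulos19} use eigenvector ratios to control the prefactor, while the
rate depends on the chain in other ways. We know of no earlier bound in which
$K_u$ alone controls the rate. Our second result is such a bound.

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Let $K\ge1$
and $p=2+C(\sqrt K-1)\sqrt{\log\log(16K)}$. If $P$ is an irreducible stochastic
matrix on a finite set $S$, $f:S\to[a,b]$, and $K_u(P,f)\le K$, then for every
$q$ and $n$,
\[
\Pr_q(S_n\ge n\mu)\le K\exp\Big\{-n\Big(c\,\frac{\mu-\pi(f)}{b-a}\Big)^p\Big\},
\quad\text{for }\mu\ge\pi(f).
\]
\end{theorem}

If $p$ is admissible, then integrating the tail bound gives
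$\E_\pi|S_n-n\pi(f)|=2\E_\pi(S_n-n\pi(f))^+=O(n^{1-1/p})$, uniformly over the
chains of Theorem~\ref{thm:lower}. The two theorems therefore combine as
follows.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that for all $K\ge1$,
\[
c(\sqrt K-1)\le p(K)-2\le C(\sqrt K-1)\sqrt{\log\log(16K)}.
\]
In particular $p(K)=2+\Theta(K-1)$ as $K\downarrow1$, and $p(K)=K^{1/2+o(1)}$ as
$K\to\infty$.
\end{corollary}

\begin{remark}
The same estimates hold if the definition of $p(K)$ is restricted to positive
matrices, two-valued functions, $q=\pi$, and $\max\{K_u,K_l\}\le K$. We have not
determined whether the factor $\sqrt{\log\log(16K)}$ is necessary.
\end{remark}

\subsection{Organization of Paper}

Section~\ref{sec:family} collects what we need about tilted matrices.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Each uses one argument
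for $K$ near one and another for large $K$. Two verifications are deferred to
Appendix~\ref{app}. The letters $c,C$ denote positive absolute constants which
may change from line to line. Other auxiliary notation is local to its
subsection.

\section{Tilted Stochastic Matrices}\label{sec:family}

\subsection{The Exponential Martingale}

The function $\Lambda$ is convex and differentiable, with $\Lambda(0)=0$ and
$\Lambda'(0)=\pi(f)$; see Lemma~2 of~\cite{MA19}. Put
$Z_n^\theta:=\theta S_n-n\Lambda(\theta)$. The eigenvalue equation says that
$e^{Z_n^\theta}v_\theta(X_n)$ is a martingale. If $K_u\le K$ and $\theta\ge0$,
we scale $v_\theta$ so that $1\le v_\theta\le K$. We then obtain
\begin{equation}\label{eq:mgf}
K^{-1}\le\E_qe^{Z_n^\theta}\le K,\qquad
\Pr_q(S_n\ge n\mu)\le Ke^{-n(\theta\mu-\Lambda(\theta))}.
\end{equation}

\subsection{Chains with a Binary Output}

A \emph{source} is a pair $(M,\Delta)$ of real matrices indexed by a finite set
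$\Omega$, such that $M$ is stochastic and both $M\pm\Delta$ are nonnegative and
irreducible. It defines an irreducible chain $(W_t,Y_t)$ on
$\Omega\times\{-1,1\}$, which moves from $(x,y)$ to $(x',y')$ with probability
$\frac12(M+y'\Delta)(x,x')$. We take $f(x,y)=y$, so that $S_n=Y_1+\dots+Y_n$.
The \emph{eigenvector ratio} of the source is the largest ratio between two
entries of the right Perron-Frobenius eigenvector of $M+u\Delta$, over
$u\in[-1,1]$.

\begin{lemma}\label{lem:source}
Suppose that a source has eigenvector ratio less than $K$, and that in
stationarity $\E Y_1=0$ and $\E|S_n|\ge D>0$ for a given $n$. Then there is a
positive stochastic matrix on $\Omega\times\{-1,1\}$ for which
$\max\{K_u,K_l\}\le K$ and $\E_\pi|S_n-n\pi(f)|\ge D/2$.
\end{lemma}

\begin{proof}
On functions of the first coordinate, $\tilde P_\theta$ acts as
$\cosh\theta\,(M+\tanh\theta\,\Delta)$. So $K_u$ and $K_l$ are at most the
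eigenvector ratio. Replace $M$ by $(1-\delta)M+\delta\one\one^\top/|\Omega|$ and
$\Delta$ by $(1-\delta)\Delta$. For $\delta>0$ all transition probabilities
become positive. Normalized Perron-Frobenius eigenvectors are continuous on the
set of irreducible nonnegative matrices, hence uniformly continuous in
$(\delta,u)\in[0,1]\times[-1,1]$. The stationary distribution is also continuous
in $\delta$. Any sufficiently small $\delta>0$ will do.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{Chains with Eigenvector Ratio Close to One}

\begin{proposition}\label{prop:small}
There are absolute constants $\eps_0,C_*,c>0$ such that for every
$\eps\in(0,\eps_0]$ and $n\ge4$ there is a source with eigenvector ratio at most
$e^{2C_*\eps}$ which, in stationarity, has $\E Y_1=0$ and
$\E|S_n|\ge cn^{1/2+\eps}$.
\end{proposition}

At every dyadic scale we give the second half of a block a small drift, in the
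direction taken by the noise in the first half. Superposing scales is a familiar
way to produce long range dependence. The difficulty is that a large tilt is
very sensitive to a drift which has already been scheduled. We therefore cancel
the drift as soon as the noise looks atypical. This seldom happens without a
tilt, and it happens almost at once under a tilt which is large for the scale in
question.

Let $\eps\le1/20$ and $N=2^J$. Let $\xi_1,\dots,\xi_N$ be independent uniform
signs, and let $\calG_t:=\sigma(\xi_1,\dots,\xi_t)$. A \emph{$j$-block} is an
interval of integers $(l2^j,(l+1)2^j]\subseteq[1,N]$ with $l$ an integer. Write
$\xi(B):=\sum_{t\in B}\xi_t$. A time $t$ in a $j$-block $B$ is \emph{live for
$B$} if
\begin{equation}\label{eq:live}
|\xi(B')|\le2\sqrt{2^k(j-k+2)}
\quad\text{for all $k\le j$ and all $k$-blocks }B'\subseteq B\cap[1,t].
\end{equation}
The live times form an initial segment of $B$. By Hoeffding's inequality, all of
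$B$ is live with probability at least
$1-\sum_{d\ge0}2^{d+1}e^{-2(d+2)}\ge0.9$.

For each $(j+1)$-block, with first half $B^-$ and second half $B^+$, set
$g_j(t):=\sgn\xi(B^-)$ if $t\in B^+$ is live for $B^+$. Set $g_j(t):=0$ at all
other times. Here $\sgn0=0$. Define
\[
\eta_j:=\Big(\frac{1+\eps}{\sqrt2}\Big)^j,\qquad s_j:=2^j\eta_j,\qquad
y_j(t):=\xi_t+\eps\sum_{k=0}^{j-1}\eta_kg_k(t)\quad(0\le j\le J).
\]
Since $\eta_{j+1}\le\frac34\eta_j$, we have $|y_j(t)|\le2$. The variable
$y_j(t)$ is $\calG_t$-measurable and odd in $\xi$. It depends only on the noise
in the $j$-block containing $t$, in the same way for every such block.

\begin{lemma}\label{lem:corr}
For $0\le i\le J$ let $I_i:=2^{-i/2}\sum_{t\le2^i}\xi_t$ and
$T_i:=s_i^{-1}\sum_{t\le2^i}y_i(t)$. Then $\E e^{\beta I_i}$ and
$\E e^{\beta T_i}$ are at most $e^{\beta^2/2}$ for all real $\beta$, and
$\E[I_iT_i]\ge1/4$.
\end{lemma}

\begin{proof}
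With $F_j:=2^{-(i+j)/2}\sum_{t\le2^i}g_j(t)$ we have the convex combination
\[
T_i=(1+\eps)^{-i}I_i+\sum_{j<i}\eps(1+\eps)^{j-i}F_j.
\]
Each $F_j$ is a sum of $2^{i-j-1}$ independent symmetric terms bounded by
$2^{(j-i)/2}$. The first claim follows from Hoeffding's lemma and convexity.
For a $j$-block $B$, the fourth moment bound and H\"older's inequality give
$\E|\xi(B)|\ge2^{j/2}/\sqrt3$. The two halves of a block are independent, so
\[
\E[I_iF_j]=2^{-3j/2-1}\,\E|\xi(B)|\;\E\#\{t\in B\text{ live for }B\}
\ge\frac{0.9}{2\sqrt3}\ge\frac14.
\]
Since $\E I_i^2=1$, the second claim follows.
\end{proof}

For $|u|\le1/4$ define
\[
V_j(t):=\E\Big[\prod_{t<t'\le N}(1+uy_j(t'))\,\Big|\,\calG_t\Big],
\qquad\lambda_j:=\frac1N\log V_j(0),
\]
and $U_j:=\max_{t,\xi}|\log V_j(t)-(N-t)\lambda_j|$. Note that $U_0=0$.

\begin{lemma}\label{lem:flat}
There are absolute constants $\gamma\in(0,1/4]$ and $\eps_0,C_*>0$ such that
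$U_J\le C_*\eps$ for all $J$, all $\eps\in(0,\eps_0]$ and all $|u|\le\gamma$.
\end{lemma}

\begin{proof}
The case $u=0$ is trivial, and by symmetry we may assume that $u>0$. Let $\Qr_j$
be the law of the noise with density $\prod_{t\le N}(1+uy_j(t))/V_j(0)$. Under
$\Qr_j$ the $j$-blocks are IID. We will use that
$|\log(1+uy)-\log(1+uy')|\le2u|y-y'|$ for $y,y'\in[-2,2]$.

\emph{Step 1: the cost of one scale.} For $j<J$ and $t<N$, let $B$ be the second
half of the $(j+1)$-block containing $t+1$. Let $R_j(t)$ count the times in $B$
which come after $t$ and are live for $B$. Put
\[
d_j:=\max_{t,\xi}\;\log\E_{\Qr_j}\big[e^{2u\eps\eta_jR_j(t)}\,\big|\,\calG_t\big].
\]
The conditional expectation
\[
\frac{V_{j+1}(t)}{V_j(t)}
=\E_{\Qr_j}\Big[\prod_{t'>t}\frac{1+uy_{j+1}(t')}{1+uy_j(t')}\,\Big|\,\calG_t\Big]
\]
factorizes over $(j+1)$-blocks. The factor of the block containing $t+1$ lies in
$[e^{-d_j},e^{d_j}]$, where the lower bound uses Jensen's inequality. Taking
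$t=0$ shows that each complete block contributes
$\exp\{2^{j+1}(\lambda_{j+1}-\lambda_j)\}$, which lies in the same interval.
Hence
\begin{equation}\label{eq:step}
U_{j+1}\le U_j+2d_j.
\end{equation}

Let $i\ge0$ be the largest integer with $\alpha:=us_i\le\gamma$. As
$\sqrt2\le s_{j+1}/s_j\le2$, we have $\alpha>\gamma/2$. The trivial bound
$d_j\le2u\eps s_j$ gives $\sum_{j<\min\{i,J\}}d_j\le C\eps$. This finishes the
proof if $i\ge J$, so assume that $i<J$.

\emph{Step 2: at scale $i$ the tilt moves the noise.} Under $\Qr_i$ the first
$i$-block has density proportional to $e^{\alpha T_i+\zeta}$, where
$|\zeta|\le4u^22^i\le4\alpha^2$. Here we used $|\log(1+x)-x|\le x^2$ for
$|x|\le1/2$. Since
$|e^{\alpha T_i+\zeta}-1-\alpha T_i|\le C\alpha^2e^{|T_i|}$,
Lemma~\ref{lem:corr} yields
\[
\E[I_ie^{\alpha T_i+\zeta}]\ge\alpha/4-C\alpha^2,\qquad
|\E e^{\alpha T_i+\zeta}-1|\le C\alpha^2.
\]
We fix $\gamma$ small enough that these imply $\E_{\Qr_i}I_i\ge\gamma/20$ and
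$\E e^{\alpha T_i+\zeta}\ge1/2$. Lemma~\ref{lem:corr} then also gives
$\E_{\Qr_i}[I_i^2e^{|I_i|}]\le C$. By Taylor's formula there are absolute
constants $\beta,c_1>0$ with
\begin{equation}\label{eq:drift}
\E_{\Qr_i}e^{-\beta I_i}\le e^{-c_1}.
\end{equation}

\emph{Step 3: larger scales are cancelled quickly.} Let $i\le j<J$, assume that
$U_i,U_j\le1$, and put $\ell:=j-i+2$. Suppose that $(t,t+r]$ lies in a $j$-block
$B$, and let $E\in\calG_{t+r}$ be the event that $t+r$ is live for $B$.

The interval $(t,t+r]$ contains $h\ge r2^{-i}-2$ complete $i$-blocks. Their
union splits into at most two $k$-blocks for each $k$ with
$2^i\le2^k\le h2^i$. By~\eqref{eq:live}, on $E$ the sum of the noise over this
union is at most $14\sqrt{h2^i\ell}$. Under $\Qr_i$ these $h$ blocks are IID and
independent of $\calG_t$. Markov's inequality and~\eqref{eq:drift} give
\[
\Qr_i(E\mid\calG_t)\le\exp\{14\beta\sqrt{h\ell}-c_1h\}
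\le\exp\{C\ell-c_1r2^{-i}/2\}.
\]

Conditionally on $\calG_t$, the density of $\Qr_j$ on $\calG_{t+r}$ is
\[
\frac{V_j(t+r)}{V_j(t)}\prod_{t<t'\le t+r}(1+uy_j(t')),
\]
and similarly for $\Qr_i$. We have
$|\log(1+uy_j)-\log(1+uy_i)|\le8u\eps\eta_i\le2\eps2^{-i}$, and consequently
$|\lambda_j-\lambda_i|\le2\eps2^{-i}$. As $U_i,U_j\le1$, the ratio of the two
densities is at most $\exp\{4+4\eps r2^{-i}\}$. Taking $\eps_0\le c_1/16$, we
obtain
\[
\Qr_j(R_j(t)\ge r\mid\calG_t)\le\exp\{C\ell-c_1r2^{-i}/4\}
\]
whenever $t+1$ is in the second half of its $(j+1)$-block. For the other $t$ the
same bound follows by conditioning further on the noise up to the midpoint of
the block. Integrating the tail gives
\[
\E_{\Qr_j}\big[e^{c_12^{-i}R_j(t)/8}\,\big|\,\calG_t\big]\le e^{C\ell}.
\]
Now $2u\eps\eta_j\le\eps(3/4)^{j-i}2^{-i}$. Jensen's inequality for the power
$8\eps(3/4)^{j-i}/c_1\le1$ therefore yields
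\[
d_j\le C\eps\,(j-i+2)(3/4)^{j-i}.
\]

These bounds are summable over $j\ge i$. By~\eqref{eq:step} there is an absolute
$C_*$ such that $U_{j+1}\le C_*\eps$ as long as $U_0,\dots,U_j\le1$. Taking
$\eps_0\le1/C_*$ closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Choose $N=2^J$ with $n/4<N\le n/2$. Let $\Omega$ be the set of words
$(\xi_1,\dots,\xi_t)$ with $0\le t<N$. At each step the source appends a uniform
sign $\xi_{t+1}$, and then outputs a sign with conditional mean
$\gamma y_J(t+1)\in[-\frac12,\frac12]$. When the word reaches length $N$ it is
erased and a new round begins. Thus $M+(u/\gamma)\Delta$ gives each value of
$\xi_{t+1}$ the weight $\frac12(1+uy_J(t+1))$.

The function $V_J(t)e^{-(N-t)\lambda_J}$ equals one at $t=0$ and at $t=N$. It is
therefore a positive right eigenvector of this matrix, with eigenvalue
$e^{\lambda_J}$. By Lemma~\ref{lem:flat}, the eigenvector ratio is at most
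$e^{2C_*\eps}$.

The stationary mean is zero by symmetry. Given the initial word, $[1,n]$
contains a complete round. The sum $X$ of its outputs is symmetric and
independent of $S_n-X$. Hence
\[
\E|S_n|\ge\E|X|\ge\E\big|\E[X\mid\xi]\big|=\gamma s_J\E|T_J|.
\]
By Lemma~\ref{lem:corr} and the Cauchy-Schwarz inequality,
$1/16\le\E|T_J|\cdot\E[|T_J|I_J^2]\le C\E|T_J|$. Finally,
$s_J=N^{1/2+\log_2(1+\eps)}\ge N^{1/2+\eps}$.
\end{proof}

\subsection{Chains with Large Eigenvector Ratio}\label{sec:spin}

\begin{proposition}\label{prop:large}
For all integers $k\ge3$ and $n\ge1$ there is a source with eigenvector ratio at
most $30\cdot4^k$ which, in stationarity, has $\E Y_1=0$ and
$\E|S_n|\ge2^{-k-3}\,n\,(8n)^{-6/2^k}$.
\end{proposition}

The state is a row of spins $x=(x_0,\dots,x_J)\in\{-,+\}^{J+1}$, with $J\ge1$.
One may think of $x_j$ as the direction of motion on the time scale $2^j$. There
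is a \emph{wall} at $j<J$ if $x_j\ne x_{j+1}$. Let $\Omega$ consist of the
configurations in which any two walls are more than $k$ apart. Put
$r_j:=2^{k-j}$ and $r_\infty:=0$. Let $j$ be the position of the lowest wall,
with $j=\infty$ if there is none. We define a continuous time chain on $\Omega$,
with generator $G$, by two moves.
\begin{itemize}
\item \emph{Advance}, at rate $r_j$. The lowest wall moves to $j+1$. If $j+1=J$,
it disappears. If it is now at distance $k$ from the next wall, both disappear.
The spin $x_0$ is unchanged.
\item \emph{Flip}, at rate $\max\{1,r_j\}$. If $j\le k$, then $x_0,\dots,x_j$
are reversed, which removes the lowest wall. If $j>k$, then only $x_0$ is
reversed, which creates a wall at $0$.
\end{itemize}
Repeated advances lead to a constant configuration. From there the opposite
constant configuration can be reached, and any configuration can be built by
putting its walls in place from the top down. So $G$ is irreducible. It is also
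invariant under the reversal of all spins. The next two lemmas are proved in
Appendix~\ref{app}.

\begin{lemma}\label{lem:monotone}
For $u\ge0$, the positive right eigenvector $w$ of $G+u\diag(x_0)$ is
nondecreasing for the coordinatewise order on $\Omega$.
\end{lemma}

\begin{lemma}\label{lem:stationary}
Let $\eta:=3\cdot2^{-k}$. In stationarity $\E[x_0x_J]\ge2^{-\eta J}$, and the
mean rate at which $x_J$ changes is at most $2^{-J}$.
\end{lemma}

The main point is that the oscillation of $w$ does not accumulate over the $J$
scales.

\begin{lemma}\label{lem:ratio}
For $|u|\le1$, the positive right eigenvector $w$ of $G+u\diag(x_0)$ satisfies
$\max w/\min w\le30\cdot4^k$.
\end{lemma}

\begin{proof}
By symmetry let $u\ge0$. The eigenvalue $\lambda$ of $w$ satisfies
$|\lambda|\le u$. Let $x^{\pm,j}$ be the configuration equal to $\pm$ at
$0,\dots,j$ and to $\mp$ above $j$. Put $\varrho_j:=w(x^{+,j})/w(x^{-,J})$. By
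Lemma~\ref{lem:monotone},
\[
1\le\varrho_0\le\dots\le\varrho_J=\max w/\min w.
\]

Give a piece of trajectory the \emph{weight} $\exp\int(ux_0(t)-\lambda)\,dt$.
If $\tau$ is the hitting time of a nonempty set, then
\begin{equation}\label{eq:hit}
w(x)=\E_x\big[(\text{weight of }[0,\tau])\;w(x(\tau))\big].
\end{equation}
Indeed, conjugating $G+u\diag(x_0)-\lambda I$ by $\diag(w)$ gives an irreducible
generator, and~\eqref{eq:hit} says that $\tau$ is almost surely finite for it.

Follow a wall from its creation out of a constant configuration. Its \emph{type}
is the spin just below it. For a wall of type $\pm$ and $0\le j\le J$, let
$U_j^\pm$ be the expected weight until it reaches $j$, on the event that it
does. Let $A_j^\pm$ be the expected weight until it disappears, on the event
that this happens before it reaches $j$. These numbers are finite
by~\eqref{eq:hit}. We have $U_0^\pm=1$ and $A_0^\pm=0$, and $A_j^\pm$ is
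nondecreasing in $j$. The same numbers describe a wall created below an older
wall at position $j+k$, since older walls stay frozen and play no role until the
new one reaches $j$.

A lowest wall at $j>k$ advances at rate $r_j$, and creates a wall of the
opposite type at rate one. The new wall either disappears before reaching $j-k$,
which restores the configuration, or reaches $j-k$ and removes both walls. A
lowest wall at $j\le k$ advances at rate $r_j$ and is removed at rate $r_j$.
Conditioning on the first move gives, for $j<J$,
\begin{equation}\label{eq:rec}
U_{j+1}^\pm=\frac{U_j^\pm}{1+\alpha_j^\pm/r_j},\qquad
\alpha_j^\pm:=
\begin{cases}
\lambda\mp u+r_j,&0\le j<k,\\
\lambda\mp u+1-A_{j-k}^\mp,&k\le j\le J+k.
\end{cases}
\end{equation}
The denominators are positive because all $U_j^\pm$ are positive and finite.

The eigenvalue equation at the constant configurations, followed
by~\eqref{eq:hit}, reads
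\[
(\lambda\mp u+1)\,w(x^{\pm,J})=w(x^{\mp,0})
=A_j^\mp w(x^{\pm,J})+U_j^\mp w(x^{\mp,j}).
\]
Since $w$ is largest at $x^{+,J}$, it follows that
\begin{equation}\label{eq:alpha}
\alpha_{j+k}^+\le U_j^-,\qquad\alpha_{j+k}^-=U_j^+\varrho_j
\qquad(0\le j\le J).
\end{equation}
For $j<k$ we have $\alpha_j^+\le r_j\le\alpha_j^-$, because $|\lambda|\le u$. As
$r_{j+k}=2^{-j}$, induction using~\eqref{eq:rec} and~\eqref{eq:alpha} extends
this to all $j\le J$. It also shows that $2^jU_j^-\le1\le2^jU_j^+$, and that
$2^jU_j^+$ is nondecreasing. Hence
\[
\zeta_j:=\alpha_{j+k}^-/r_{j+k}=2^jU_j^+\varrho_j
\]
is nondecreasing. On the other hand $\alpha_{j+k}^-$ is nonincreasing in $j$ by
its definition, so $\zeta_{j+1}\le2\zeta_j$. Also $\zeta_0=\lambda+u+1\le3$.

If $\zeta_J<3$, then $\varrho_J<3$ and we are done. Otherwise let $i$ be the
first index with $\zeta_i\ge3$. Then $\zeta_i\le6$, and
\begin{equation}\label{eq:top}
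U_J^+\varrho_J=\alpha_{J+k}^-\le\alpha_{i+k}^-\le6\cdot2^{-i}.
\end{equation}
For $i+k\le j<J$ we have $\alpha_j^-\ge3r_j$, and so $U_{j+1}^-\le U_j^-/4$.
Thus $2^jU_j^-\le2^{i+k-j}$ for $i+k\le j\le J$. By~\eqref{eq:alpha},
$\alpha_j^+/r_j\le2^{i+2k-j}$ for $i+2k\le j<J$. Using $\alpha_j^+\le r_j$ for
the smaller $j$, we get from~\eqref{eq:rec} that
\[
U_J^+\ge2^{-i-2k}\prod_{d\ge0}(1+2^{-d})^{-1}\ge\tfrac15\,2^{-i-2k}.
\]
Together with~\eqref{eq:top} this gives $\varrho_J\le30\cdot4^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $h:=2^{-k-2}$, $M:=I+hG$ and $\Delta:=h\diag(x_0)$. The total jump rate is
at most $2^{k+1}$, so the diagonal entries of $M$ are at least $1/2$, and
$(M,\Delta)$ is a source. Since $M+u\Delta=I+h(G+u\diag(x_0))$,
Lemma~\ref{lem:ratio} bounds its eigenvector ratio. The stationary mean is zero
by symmetry.

Write $x(t)$ for the configuration after $t$ steps. The conditional mean of
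$Y_{t+1}$ given the past is $hx_0(t)$. By Lemma~\ref{lem:stationary},
\[
\E|S_n|\ge\E[S_nx_J(0)]=h\sum_{t=0}^{n-1}\E[x_0(t)x_J(0)]
\ge hn\big(2^{-\eta J}-2n2^{-J}\big).
\]
Take the least $J$ with $2^{(1-\eta)J}\ge4n$. The right hand side is then at
least $hn2^{-\eta J}/2$. As $\eta\le1/2$, we have
$2^{J/2}\le2^{(1-\eta)J}\le8n$, and so $2^{-\eta J}\ge(8n)^{-2\eta}$.
\end{proof}

\subsection{Combining the Constructions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $K<10^6$, apply Proposition~\ref{prop:small} with
$\eps=\min\{\eps_0,(\log K)/(3C_*)\}$. In this range $\eps\ge c(\sqrt K-1)$, and
$1/2+\eps\ge1-1/p$ whenever $2\le p\le2+4\eps$. If $K\ge10^6$, apply
Proposition~\ref{prop:large} with the largest $k$ such that $31\cdot4^k\le K$.
Then $2^k/6\ge\sqrt K/67\ge2+\sqrt K/100$. In both cases the eigenvector ratio
is less than $K$, and Lemma~\ref{lem:source} completes the proof.
\end{proof}

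\section{Hoeffding Type Bound}\label{sec:upper}

The constant $K_u$ is unchanged when $f$ is replaced by $(f-\pi(f))/(b-a)$.
Throughout this section we therefore assume that $\pi(f)=0$, $|f|\le1$ and
$K_u\le K$. Then $\omega(\theta):=\Lambda(\theta)/\theta$ is nondecreasing on
$(0,\infty)$, with values in $[0,1]$. Our aim is a substitute for Hoeffding's
lemma, namely
\begin{equation}\label{eq:goal}
\Lambda(\theta)\le C_1\theta^{p/(p-1)}\quad\text{for }0\le\theta\le1,
\end{equation}
where $C_1\ge2$ is an absolute constant and $p\ge2$.

\subsection{Eigenvector Ratio Close to One}

We control the growth of the variance through the correlations between blocks,
as in the work of~\cite{Ibragimov75} and~\cite{Bradley81} on weakly dependent
sequences. Here those correlations are not given, and we have to extract them
from~\eqref{eq:mgf}, one scale at a time.

\begin{proposition}\label{prop:near}
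There is an absolute $\kappa_0>0$ such that, if $\kappa:=K-1\le\kappa_0$,
then~\eqref{eq:goal} holds with some $p\le2+C\kappa$.
\end{proposition}

\begin{proof}
Let $m\ge16$ be an integer to be fixed, let $s:=m^{-1/2}$, and take
$\kappa_0\le1$. Starting from $r_0:=1/2$, define
\begin{gather*}
T_j:=r_jS_{m^j},\qquad \phi_j(z):=\E_\pi e^{zT_j},\qquad
D_j(x,z):=\E_xe^{zT_j}-\phi_j(z),\\
\delta_j:=\max_{x\in S,\;z\in\mathbb C,\;|z|\le1}|D_j(x,z)|,\qquad
r_{j+1}:=\frac{r_j}{\sqrt{m(1+m\delta_j)}}.
\end{gather*}
We show by induction that
\begin{equation}\label{eq:ind}
\E_\pi T_j^2\le1,\qquad\max_x\E_xe^{\pm T_j}\le2.
\end{equation}
This is clear for $j=0$. Assume it for $j$. Then $|\E_xe^{zT_j}|\le2$ on the
unit disc, and $\delta_j\le4$.

By Cauchy's estimates, $D_j(x,z)=d_1z+d_2z^2+R(z)$ with $|d_1|\le\delta_j$, and
$|R(z)|\le2\delta_j|z|^3$ for $|z|\le1/2$. For real $z\in[0,1]$,
\eqref{eq:mgf} gives $|D_j(x,z)|\le2(K^2-1)\le6\kappa$. Use this at $z=s$ and
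$z=2s$, and solve for $d_1s$ and $d_2s^2$. We find that
\[
|D_j(x,z)|\le e_j:=C_0(\kappa+\delta_js^3)\quad\text{for complex }|z|\le s,
\]
where $C_0$ is absolute and does not depend on $m$. Fix $m$ so that
$(4+4C_0)s\le0.05$, and then $\kappa_0$ so that $C_0m\kappa_0\le0.05$.

For real $|z|\le s$, Cauchy's estimates and $\E_\pi T_j=0$ give
$\phi_j(z)\le1+s^2/2+4s^3$. Hence for complex $|z|\le s$,
\[
\max_x\E_x|e^{zT_j}|\le1+s^2/2+4s^3+e_j\le1+0.6/m.
\]
So both $|\phi_j(z)|$ and the $\ell^\infty$ operator norm of the matrix
$B(x,y):=\E_x[e^{zT_j};X_{m^j}=y]$ are at most $1+0.6/m$. By the Markov property
$(B^m\one)(x)=\E_x\exp\{zr_jS_{m^{j+1}}\}$. As $r_{j+1}\le sr_j$ and
$e^{0.6}\le2$, the second part of~\eqref{eq:ind} holds for $j+1$. Moreover, the
identity
\[
B^m\one-\phi_j(z)^m\one=\sum_{i=0}^{m-1}\phi_j(z)^{m-1-i}B^iD_j(\cdot,z)
\]
shows that $B^m\one$ is within $2me_j$ of a constant vector. Therefore
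\begin{equation}\label{eq:contract}
\delta_{j+1}\le4me_j\le C\kappa+\delta_j/2.
\end{equation}

Next, $r_jS_{m^{j+1}}$ is a sum of $m$ consecutive blocks, each distributed as
$T_j$ under $\Pr_\pi$. Since $|\E_xT_j|=|d_1|\le\delta_j$ for every $x$, any two
distinct blocks have covariance at most $\delta_j$. The second moment of the sum
is thus at most $m+m^2\delta_j$. This gives the first part of~\eqref{eq:ind} for
$j+1$.

From~\eqref{eq:contract} we get $\sum_{i<j}\delta_i\le8+C\kappa j$. Hence
$r_j\ge c_0m^{-Hj}$, with $c_0\in(0,1)$ absolute and $H=1/2+C\kappa$. Decrease
$\kappa_0$ so that $H\le3/4$. A spectral radius is at most the largest row sum,
so~\eqref{eq:ind} implies $\Lambda(r_j)\le m^{-j}\log2$. If
$c_0m^{-H(j+1)}<\theta\le c_0m^{-Hj}$, it follows that
$\Lambda(\theta)\le m^{-j}\le mc_0^{-2}\theta^{1/H}$. For $c_0<\theta\le1$ the
same final bound follows from $\Lambda(\theta)\le\theta$. This
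is~\eqref{eq:goal} with $p=1/(1-H)\le2+C\kappa$.
\end{proof}

\subsection{Arbitrary Eigenvector Ratio}

We now show that $\omega$ cannot stay nearly constant over many dyadic scales.
If it did so over $J$ scales, the sums would spend a fraction of roughly $J/K$
of the time in excursions belonging to each scale. This forces $J^2$ to be at
most roughly $K$. The conclusion is a self-improvement in the spirit of the
lemma of~\cite{Gehring73}. The stopping identity that we use is a discrete
relative of those of~\cite{KW92} and~\cite{AK00} for reflected processes.

\begin{proposition}\label{prop:far}
For every $K\ge1$, \eqref{eq:goal} holds with some
$p\le C\sqrt{K\log\log(16K)}$.
\end{proposition}

\begin{proof}
Let $r=2^\ell$ be the least power of two with $r\ge8+2\log K$. Let
$\theta_0\in(0,1]$ and $\theta_j:=2^{-j}\theta_0$. Suppose that an integer
$J\ge4\ell$ satisfies
\begin{equation}\label{eq:plateau}
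w:=\omega(\theta_J)>\omega(\theta_0)/2.
\end{equation}
We will prove that $J^2\le C\ell K$.

\emph{Step 1: a ladder epoch.} Let $\tau:=\min\{t\ge1:S_t<wt\}$ and
$O:=w\tau-S_\tau\in(0,2]$. Since $w>0=\Lambda'(0)$, \eqref{eq:mgf} shows that
$\tau$ has exponential tails. Let $\nu$ be a stationary distribution of the
stochastic matrix $\Pr_x(X_\tau=y)$, and put $T:=\E_\nu\tau$. Under $\Pr_\nu$,
the states $X_0$ and $X_\tau$ have the same law. If $g$ solves the Poisson
equation $g-Pg=Pf$, then $S_t+g(X_t)$ is a martingale with bounded increments.
Optional stopping gives $\E_\nu S_\tau=0$, and so $\E_\nu O=wT$.

Let $\theta\in[\theta_J,\theta_0]$. Then $w\le\omega(\theta)\le2w$, whence
\[
Z_\tau^\theta\le-\theta O,\qquad
\E_\nu[-Z_\tau^\theta]=\Lambda(\theta)T\le2\theta wT.
\]
Stop the exponential martingale at $\min\{\tau,n\}$, where $n\ge0$, and use
$\E_\nu v_\theta(X_0)=\E_\nu v_\theta(X_\tau)$. This yields
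\[
\E_\nu\big[e^{Z_n^\theta}v_\theta(X_n);\tau>n\big]
=\E_\nu\big[v_\theta(X_\tau)\big(1-e^{Z_\tau^\theta}1\{\tau\le n\}\big)\big].
\]
The factor in parentheses is at least $1-e^{-\theta O}\ge\theta O/3$, and at
most $1\{\tau>n\}-Z_\tau^\theta$. As $1\le v_\theta\le K$, we obtain
\begin{equation}\label{eq:sandwich}
\frac{\theta wT}{3K}\le\E_\nu\big[e^{Z_n^\theta};\tau>n\big]
\le K\Pr_\nu(\tau>n)+2K\theta wT.
\end{equation}

\emph{Step 2: removing the exponential weight.} Suppose that
$\theta,r\theta\in[\theta_J,\theta_0]$ and that
$n\theta(\omega(r\theta)-\omega(\theta))\le1$. Then
$rZ_n^\theta\le Z_n^{r\theta}+r$. The inequality $e^z\le e^3+e^{rz-3(r-1)}$
gives
\[
e^{Z_n^\theta}\le e^3+e^{3-2r}e^{Z_n^{r\theta}}.
\]
Apply the lower bound of~\eqref{eq:sandwich} at $\theta$ and the upper bound at
$r\theta$ to get
\[
\frac{\theta wT}{3K}\le(e^3+Ke^{3-2r})\Pr_\nu(\tau>n)+2Kre^{3-2r}\,\theta wT.
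\]
By the choice of $r$, we have $Ke^{3-2r}\le1$ and $2Kre^{3-2r}\le1/(6K)$. Hence
\begin{equation}\label{eq:survive}
\Pr_\nu(\tau>n)\ge c\,\theta wT/K.
\end{equation}

\emph{Step 3: summing over scales.} The nonnegative numbers
$\omega(r\theta_j)-\omega(\theta_j)$, for $\ell\le j\le J$, add up to at most
$\ell(\omega(\theta_0)-w)\le\ell w$. There are at least $3J/4$ of them, and at
most $J/4$ exceed $4\ell w/J$. For each of the remaining indices $j$,
\eqref{eq:survive} applies with $\theta=\theta_j$ and $n=\lfloor t_j\rfloor$,
where $t_j:=J/(4\ell w\theta_j)$. Thus
\[
\int_{t_j/2}^{t_j}\Pr_\nu(\tau>t)\,dt\ge\frac{t_j}{2}\cdot\frac{c\,\theta_jwT}{K}
=\frac{cJT}{8\ell K}.
\]
There are at least $J/2$ such intervals, they do not overlap, and the integral
over $(0,\infty)$ equals $T$. Therefore $J^2\le C\ell K$.

Now let $J$ be the least integer larger than $\max\{4\ell,\sqrt{C\ell K}\}$.
Then~\eqref{eq:plateau} fails for every $\theta_0\in(0,1]$. Iterating from
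$\omega(1)\le1$ gives $\omega(\theta)\le2\theta^{1/J}$ on $(0,1]$, which
is~\eqref{eq:goal} with $p=J+1$. Since $\ell\le C\log\log(16K)$ and
$\ell\le CK$, this $p$ has the required size.
\end{proof}

\subsection{The Tail Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Inequality~\eqref{eq:goal} remains true when $p$ is increased. Use
Proposition~\ref{prop:near} if $K\le1+\kappa_0$. Otherwise use
Proposition~\ref{prop:far}, noting that in this case
$\sqrt K\le C(\sqrt K-1)$. So~\eqref{eq:goal} holds with the $p$ of the theorem.
For $\mu\in[0,1]$ take $\theta=(\mu/(2C_1))^{p-1}$. Then
\[
\theta\mu-\Lambda(\theta)\ge\theta\mu/2\ge(\mu/(2C_1))^p,
\]
and the claim follows from~\eqref{eq:mgf}. For $\mu>1$ the probability is zero.
\end{proof}

\appendix
\section{Proofs from Section~\ref{sec:spin}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
We construct a coupling which preserves the order $x\ge x'$, as for the
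attractive systems in~\cite{Liggett85}. The spacing of the walls gives the
following property of $\Omega$.
\begin{quote}
$(*)$ If two spins at distance at most $k+1$ agree, then all spins between them
have the same value.
\end{quote}
Let $j$ and $j'$ be the positions of the lowest walls of $x$ and $x'$.

Suppose first that $x_0=+$ and $x_0'=-$, and let the two copies move
independently. An advance raises $x$ or lowers $x'$. A flip of $x$ with $j>k$
changes only $x_0$. A flip of $x$ with $j\le k$ turns $x_0,\dots,x_j$ to $-$.
In that case $x_{j+1}'\le x_{j+1}=-$, so $x_0',\dots,x_j'$ are already $-$
by~$(*)$. Flips of $x'$ are symmetric. Thus the order is preserved.

Suppose next that $x_0=x_0'=+$; the case of two minus signs is symmetric. Then
$j\ge j'$, so $x'$ flips at least as fast as $x$. Let $x'$ flip whenever $x$
does. A flip of $x'$ alone lowers $x'$. After a joint flip $x_0'=-$, which
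suffices if $j>k$. If $j\le k$, then also $x_{j+1}'=-$, and~$(*)$ applies to the
new $x'$.

In this second case let the advances be simultaneous if $j=j'$, and independent
otherwise. An advance of $x$ raises $x$. Just after an advance of $x'$ we have
$x_{j'+1}=+$. Such an advance raises only $x_{j'+1}'$, unless two walls
disappear. If they do, it raises the spins at $j'+1,\dots,j'+k+1$, and
$x_{j'+k+2}\ge x_{j'+k+2}'=+$. By~$(*)$, $x$ is then $+$ at all these sites. So
the order is preserved here too.

It follows that $\E_x\exp\{u\int_0^tx_0(t')\,dt'\}$ is nondecreasing in $x$.
After division by $e^{\lambda t}$, where $\lambda$ is the eigenvalue of $w$, it
converges to a positive multiple of $w(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
Put $z:=2^{-k-1}$. We claim that the stationary law is proportional to
$z^{\#\text{walls}}$. Fix a configuration with lowest wall at $j$, and divide
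all flows by its weight. The flow out is $r_j+\max\{1,r_j\}$. The flow in has
the following parts.
\begin{itemize}
\item If $j<\infty$, the arrival of the lowest wall contributes $2r_j$. This is
$r_{j-1}$ for $j\ge1$, and $1/z$ for $j=0$.
\item Let $i$ be a position at which a new lowest wall could be added. If
$i\le k$, the removal of such a wall by a flip contributes $zr_i=2^{-i-1}$. If
$i>k$, its removal by a wall advancing from $i-k-1$ contributes
$z^2r_{i-k-1}=2^{-i-1}$. These terms add up to $(1-r_j)^+$ if $j<\infty$, and to
$1-2^{-J}$ if $j=\infty$.
\item If $j=\infty$, the disappearance of a wall at $J$ contributes
$zr_{J-1}=2^{-J}$.
\end{itemize}
The flows balance, which proves the claim. Only the last kind of transition
changes $x_J$, so its mean rate of change is at most $2^{-J}$.

Let $\Phi_j(y):=\sum_Wy^{|W|}$, the sum being over the sets
$W\subseteq\{0,\dots,j-1\}$ whose points are more than $k$ apart. Let
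$\Phi_j:=1$ for $j\le0$. Then
\[
\E[x_0x_J]=\frac{\Phi_J(-z)}{\Phi_J(z)},\qquad
\Phi_j(y)=\Phi_{j-1}(y)+y\Phi_{j-k-1}(y)\quad(j\ge1).
\]
Clearly $\Phi_J(z)\le(1+z)^J$. For the numerator we use the usual induction for
a lattice gas at negative fugacity; see~\cite{SS05}. Suppose that
$\Phi_i(-z)\ge(1-2z)\Phi_{i-1}(-z)>0$ for all $i<j$. As
$(1-2z)^k\ge1-k2^{-k}\ge1/2$, we get $\Phi_{j-k-1}(-z)\le2\Phi_{j-1}(-z)$. The
recursion then gives the same inequality for $i=j$. Hence
\[
\E[x_0x_J]\ge\Big(\frac{1-2z}{1+z}\Big)^J\ge(1-3z)^J\ge2^{-6zJ}=2^{-\eta J}.
\qedhere
\]
\end{proof}

\end{document}
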